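# Limits of agent-wise protocol selection for second-order consensus against disturbance

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a connected undirected graph, the algebraic connectivity $\lambda_2$ decides whether the absolute or the relative velocity protocol has the smaller $\mathcal L_2$ gain from disturbance to consensus error, provided that all agents use the same protocol. This paper studies what can be won or lost when each of the $n$ agents selects its own protocol, with the two tunable gains still shared. Without disturbance, consensus is reached under every selection. No constant or prescheduled selection beats the better uniform protocol. Selection by state feedback can beat it, but cannot go below $\sqrt3/2$ times its $\mathcal L_2$ gain. In contrast, a constant selection can be far worse than both uniform protocols. Over all graphs, gains and constant selections, the supremum of the ratio to the worse uniform protocol is exactly $n$ for $n\ge64$, and one deviating agent suffices to approach it. The supremum has order $n^{2/3}$ for graphs with 0-1 weights, and order $n^{1/2}$ for graphs with $\lambda_2\ge1$.

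**Keywords:** Multi-agent systems; Second-order consensus; Anti-disturbance capability; Protocol selection; Lower bound

## 1. Introduction

Second-order consensus asks the agents of a multi-agent system (MAS) to agree on both position and velocity. Two standard protocols achieve this. In the absolute velocity protocol [2], each agent damps its own velocity. In the relative velocity protocol [3], it damps its velocity differences with its neighbors.

The two kinds of feedback have been compared in several ways. Their $H_2$ performance was studied on lattices in [4] and on directed graphs in [5]. A family of controllers interpolating between relative and absolute feedback was analyzed in [6], and scalability on hierarchical networks was considered in [7]. Wang, Zhou, Zhang, Liu and Zheng [1] computed both $\mathcal L_2$ gains on connected undirected graphs. They showed that the absolute protocol is preferable if $\lambda_2<1$ and the relative one if $\lambda_2>1$, and they recommended that all agents adopt the preferred protocol.

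Other studies allow the agents to differ. Frequency-domain stability criteria for heterogeneous agreement protocols were given in [8], and the stability of networks with damped and undamped nodes was examined in [9]. Closest to our examples, Tegling, Middleton and Seron [10] showed that grounding one node destroys the good scaling of bounded-degree expanders. Our resonance examples also exploit a small grounded eigenvalue, although no agent is grounded here. To our knowledge, the $\mathcal L_2$ gain of a network that mixes the two protocols has not been determined.

This paper therefore asks how far the rule of [1] can be improved by selecting agent by agent, and how much of its guarantee survives. The modal decomposition of [1] is no longer available, because the damping matrix is nonsymmetric and need not commute with the Laplacian matrix. For connected undirected graphs and shared tunable gains, the contributions are as follows.

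1) Every selection, constant or switching, reaches consensus in the absence of disturbance.

2) The rule of [1] is optimal among all constant and prescheduled selections. Feedback selection can improve on it, but never by more than the fraction $1-\sqrt3/2\approx13.4\%$.

3) For constant selections with $m$ absolute agents, the worst ratio to the worse uniform protocol, over all graphs and gains, is exactly $n/m$ when $n\ge64m^2$. For all $1\le m<n$, we determine it up to absolute constants both for prescribed $\lambda_2$ and for 0-1 weights.

Section 2 formulates the problem, and Section 3 proves the results. Section 4 evaluates examples, and Section 5 concludes.

**Notations:** $\mathcal I_n=\{1,\dots,n\}$, $\mathbf 1$ is the all-one vector, and $\Phi=I-\mathbf 1\mathbf 1^\top/n$. The imaginary unit is $\mathbf j$, the conjugate transpose of $x$ is $x^*$, and $t_+=\max\{t,0\}$. The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. For $S\subseteq\mathcal I_n$, $x_S$ is the restriction of $x$ to $S$ and $\mathbf 1_S$ is the indicator vector. We write $a\asymp b$ if $a/b$ lies between two positive absolute constants.

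## 2. Preliminaries and problem statement

### 2.1. Preliminaries

Throughout, $\mathcal G$ is a connected undirected graph on $\mathcal I_n$, $n\ge2$, with nonnegative weights and Laplacian matrix $L$. Let $\lambda=\lambda_2$ be the minimum non-zero eigenvalue of $L$, and put $\ell=\min\{1,\lambda\}$. Thus $x^*Lx\ge\lambda\|\Phi x\|^2$. For $k,c>0$, define

$$\Gamma(k,c)=\sup_{\omega\ge0}\sqrt{\frac{1+\omega^2}{(k-\omega^2)^2+c^2\omega^2}}.\tag{1}$$

**Lemma 1.** *For all $k,c>0$,*

$$\Gamma(k,c)^2\le\frac1{k^2}+\frac{1+1/k}{c^2},\qquad \Gamma(k,c)^2\le\frac43\max\Big\{\frac1{k^2},\frac{1+1/k}{c^2}\Big\}.\tag{2}$$

**Proof.** Let $Z=(k-\omega^2)^2+c^2\omega^2$ and $\theta=\omega^2/k$. The Cauchy–Schwarz inequality gives
$$Z\big(k^{-2}+k^{-1}c^{-2}\big)\ge\big(|1-\theta|+\sqrt\theta\big)^2\ge1.$$
Adding $Zc^{-2}\ge\omega^2$ proves the first bound. The product of $Z$ and the maximum in (2) is at least $(1-\theta)^2+\theta+\omega^2\ge\frac34(1+\omega^2)$, which proves the second. ∎

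For a nonempty proper subset $S$ of $\mathcal I_n$, write
$$R=\mathcal I_n\setminus S,\quad m=|S|,\quad r=n-m,\quad p=m/n,\quad q=1-p.$$
Let $K=L_{RR}$ be the grounded Laplacian matrix, and let $\mu$ be its minimum eigenvalue. The following facts are standard.

**Lemma 2.** *We have $\mu\ge p\lambda$, and $H=-K^{-1}L_{RS}$ satisfies $\|H\|\le\sqrt r$. If $\zeta_S=0$, then*

$$\sqrt p\,\|\zeta\|\le\|\Phi\zeta\|\le\frac{\|K\zeta_R\|}{\lambda\sqrt p}.\tag{3}$$

**Proof.** The first inequality in (3) follows from $|\mathbf 1^\top\zeta|^2\le r\|\zeta\|^2$. Combining it with
$$\lambda\|\Phi\zeta\|^2\le\zeta_R^*K\zeta_R\le\|\zeta\|\,\|K\zeta_R\|$$
gives the second inequality and $\mu\ge p\lambda$. Since $K$ is a nonsingular M-matrix and $L\mathbf 1=0$, the $r$ rows of $H$ are probability vectors. Hence $\|H\|^2\le r$. ∎

### 2.2. Problem statement

Consider the MAS

$$\dot x_i=v_i,\qquad \dot v_i=u_i+w_i,\qquad i\in\mathcal I_n,\tag{4}$$

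with disturbance $w\in\mathcal L_2[0,\infty)$. The agents in a set $S\subseteq\mathcal I_n$ use the absolute protocol, and the others use the relative protocol:

$$u=-\alpha Lx-\beta Dv,\qquad (Dv)_i=\begin{cases}v_i,&i\in S,\\ (Lv)_i,&i\notin S.\end{cases}\tag{5}$$

Here $\alpha,\beta>0$ are the tunable gains. As in [1], the consensus error is $(\Phi x,\Phi v)$.

**Definition 1.** A selection is *constant* if $S$ is fixed, and *scheduled* if $S(t)$ is a measurable function chosen in advance. It is a *feedback* selection if $S(t)$ may also depend, measurably, on the whole network trajectory up to time $t$. Its $\mathcal L_2$ gain $\gamma_S$ is the supremum of $\|(\Phi x,\Phi v)\|_{\mathcal L_2}/\|w\|_{\mathcal L_2}$ over all $w\neq0$ and all solutions with $x(0)=v(0)=0$.

**Lemma 3** ([1, Theorems 1 and 2]). *The uniform selections $S=\mathcal I_n$ and $S=\emptyset$ have $\mathcal L_2$ gains $\Gamma(\alpha\lambda,\beta)$ and $\Gamma(\alpha\lambda,\beta\lambda)$, respectively. Moreover, $\Gamma(k,c)\ge1/k$, with equality exactly when $c^2\ge k^2+2k$.*

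Since $\Gamma$ is nonincreasing in $c$, the better and the worse uniform protocols have $\mathcal L_2$ gains

$$\gamma_-=\Gamma(\alpha\lambda,\beta\max\{1,\lambda\}),\qquad \gamma_+=\Gamma(\alpha\lambda,\beta\ell).\tag{6}$$

**Definition 2.** The *penalty* of a constant selection $S$ is $\rho(\mathcal G,S)=\sup_{\alpha,\beta>0}\gamma_S/\gamma_+$.

The penalty is measured against the worse uniform protocol. A large penalty is therefore caused by mixing itself.

## 3. Main results

### 3.1. Consensus under arbitrary selection

We first show that selection never endangers consensus.

**Theorem 1.** *If $w=0$, then under every selection every solution of (4)-(5) satisfies $\Phi x(t)\to0$ and $\Phi v(t)\to0$.*

**Proof.** Put $g=Dv$ and
$$V=\tfrac12v^\top(I+L)v+\tfrac\alpha2x^\top(L+L^2)x.$$
Whichever protocol agent $i$ uses, $(v_i+(Lv)_i)g_i=g_i^2+v_i(Lv)_i$. Hence
$$\dot V=-\beta(v+Lv)^\top g=-\beta\big(\|g\|^2+v^\top Lv\big).$$
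It follows that $v$, $Lx$ and $\dot v$ are bounded, and that $g,\Phi v\in\mathcal L_2$. Barbalat's lemma gives $\Phi v\to0$. Integrating $\Phi\dot v=-\alpha Lx-\beta\Phi g$ then gives $\int_t^{t+1}Lx\to0$. Since the derivative $Lv$ of $Lx$ tends to zero, $Lx\to0$ as well. ∎

### 3.2. Lower bounds for all selections

The next theorem limits the improvement available over the rule of [1].

**Theorem 2.** *For MAS (4)-(5), the following statements hold.*

1) *Every constant or scheduled selection satisfies $\gamma_S\ge\gamma_-$.*
2) *Every feedback selection satisfies $\gamma_S\ge\frac{\sqrt3}2\gamma_-$.*
3) *There exist a graph, gains and a feedback selection with $\gamma_S<\gamma_-$.*

**Proof.** Let $k=\alpha\lambda$ and $c=\beta\max\{1,\lambda\}$. Let $\zeta$ be a real unit eigenvector of $L$ for $\lambda$. If $\phi$ is smooth and compactly supported in $(0,\infty)$, then $x=\phi\zeta$ is a solution for the disturbance

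$$w_i=\big(\ddot\phi+c_i(t)\dot\phi+k\phi\big)\zeta_i.\tag{7}$$

Here $c_i(t)\in\{\beta,\beta\lambda\}$ is determined by the selection along this trajectory, so $0<c_i(t)\le c$. Fix a smooth real $\chi$ supported in $(0,1)$ with $\int\chi^2=1$, and let $T\to\infty$ below.

For 1), the closed loop is real and linear, so allowing complex signals does not change its gain. Take $\phi=\chi(t/T)\exp(\mathbf j\omega t)$. The error energy is $T(1+\omega^2)+O(1)$. By (7), the disturbance energy is at most $T[(k-\omega^2)^2+c^2\omega^2]+O(1)$. Taking the supremum over $\omega$ gives $\gamma_S\ge\Gamma(k,c)=\gamma_-$.

For 2), we use only real signals. The choice $\phi=\chi(t/T)$ gives $\gamma_S\ge1/k$. The choice $\phi=\chi(t/T)\cos(\sqrt k\,t)$ has $\ddot\phi+k\phi=O(1/T)$. Its error energy is $T(1+k)/2+O(1)$, and its disturbance energy is at most $Tc^2k/2+O(1)$. Thus $\gamma_S^2\ge(1+1/k)/c^2$, and the second bound in (2) applies.

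For 3), take two agents joined by a unit edge, with $\alpha=1/2$ and $\beta=\sqrt{47}/8$. Then $k=1$ and $c^2=47/16<3$, so $\gamma_->1$ by Lemma 3. Put
$$e=(x_1-x_2)/\sqrt2,\qquad f=\dot e,\qquad \hat w=(w_1-w_2)/\sqrt2.$$
Let both agents use the absolute protocol when $ef<0$ and $|f|<|e|/4$, and the relative protocol otherwise. Then $\dot f=\hat w-e-\hat cf$, with $\hat c=c/2$ and $\hat c=c$, respectively.

Define $W=c(e^2+f^2)+2ef+\psi$, with $\psi$ as in the table. This function is continuous and nonnegative. Using $\hat w\,\partial_fW\le\hat w^2+(\partial_fW)^2/4$ and expanding gives
$$\dot W\le\hat w^2-e^2-f^2-N,$$
with the following values.

| Region | $\psi$ | $N$ |
|---|---|---|
| $16f^2\ge e^2$ | $-ef/8$ | $f^2/16-e^2/256$ |
| $16f^2<e^2,\ ef\ge0$ | $-e^2/32$ | $(ef-f^2)/16$ |
| $16f^2<e^2,\ ef<0$ | $f^2-e^2/32$ | $-(c-\frac1{16})ef-(c+4)f^2$ |

In each region $N\ge0$; the last row uses $c-\frac1{16}>\frac{c+4}4$. At almost every time spent on a boundary line, the adjacent formulas for $W$ have the same time derivative, so the estimate holds there too. It also covers Filippov sliding on $f=-e/4$, since there $f\,\partial_fW<0$ for the first formula and $\hat c\le c$. Integration yields $\gamma_S\le1<\gamma_-$. ∎

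**Remark 1.** The rule in 3) is a form of semi-active damping [11]. It improves the gain by only about $0.05\%$. Its purpose is to show that 1) does not extend to feedback selections.

### 3.3. Upper bound on the penalty

From now on, $S$ is constant and $1\le m<n$. For a frequency $\omega>0$, put
$$\nu=\frac{\omega^2}\alpha,\quad \eta=\frac{\beta\omega}\alpha,\quad h=1+\mathbf j\eta,\quad z_S=-\nu+\mathbf j\eta,\quad z_R=-\frac\nu h.$$
Both $z_S$ and $z_R$ lie in the open second quadrant, and $|z_R|\le\nu\le|z_S|$. By Theorem 1, the transfer matrix to the consensus error is stable. Therefore

$$\gamma_S=\sup_{\omega>0}\frac{\sqrt{1+\omega^2}}\alpha\,\big\|\Phi(L-\nu I+\mathbf j\eta D)^{-1}\big\|.\tag{8}$$

Accordingly, let $x,w\in\mathbb C^n$ satisfy $(L-\nu I+\mathbf j\eta D)x=w$, that is,

$$(Lx)_S+z_Sx_S=w_S,\qquad (Lx)_R+z_Rx_R=w_R/h.\tag{9}$$

Write $y=\Phi x$ and $E=x^*Lx$. Then

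$$E+z_S\|x_S\|^2+z_R\|x_R\|^2=x_S^*w_S+x_R^*w_R/h.\tag{10}$$

The imaginary part of (10) shows that the inverse in (8) exists.

Three lemmas prepare the estimate of $\|y\|$. The first gives a benchmark at each frequency.

**Lemma 4.** *Let $B(\theta)=[(\lambda-\nu/\theta)_+^2+\eta^2\ell^2/\theta]^{-1/2}$ and $B=\sup_{0<\theta\le1}B(\theta)$. Then $\sqrt{1+\omega^2}\,B\le\alpha\gamma_+$, and*

$$B\ge\frac1{\sqrt{\lambda^2+\eta^2\ell^2}},\qquad B\ge\frac{\min\{1,\sqrt{\nu/\lambda}\}}{\eta\ell}.\tag{11}$$

**Proof.** If $\nu/\theta\le\lambda$, evaluating the expression (1) for $\gamma_+$ at the frequency $\omega/\sqrt\theta$ gives $\sqrt{1+\omega^2}\,B(\theta)\le\alpha\gamma_+$. Otherwise,
$$\frac{\sqrt{1+\omega^2}}\alpha B(\theta)=\frac{\sqrt{\theta+\theta/\omega^2}}{\beta\ell}\le\frac{\sqrt{1+1/(\alpha\lambda)}}{\beta\ell},$$
and the right side is the value of that expression at the frequency $\sqrt{\alpha\lambda}$. For (11), take $\theta=1$ and $\theta=\min\{1,\nu/\lambda\}$. ∎

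The second lemma eliminates the average motion. Define the unit vectors
$$\mathbf e_S=\mathbf 1_S/\sqrt m,\qquad \mathbf e_R=\mathbf 1_R/\sqrt r,\qquad \xi=\sqrt q\,\mathbf e_S-\sqrt p\,\mathbf e_R.$$
Let subscripts 1 and 2 denote the orthogonal projections onto the zero-sum vectors supported on $S$ and on $R$, respectively. Then $y=y_1+y_2+y_0\xi$ is an orthogonal decomposition, with $y_0=\xi^\top x$.

**Lemma 5.** *Define $z_0$ by $1/z_0=q/z_S+p/z_R$, and put $\sigma=q|z_0/z_S|^2$ and $\tau=p|z_0/z_R|^2$. Then*

$$E+z_S\|y_1\|^2+z_R\|y_2\|^2+z_0|y_0|^2=y^*\tilde w,\tag{12}$$

*where $\tilde w=w_1+w_2/h+\tilde w_0\xi$ and $|\tilde w_0|\le\sqrt\sigma\,|\mathbf e_S^\top w|+\sqrt\tau\,|\mathbf e_R^\top w|/|h|$. Moreover,*

$$z_0=\sigma z_S+\tau z_R,\qquad q\sigma+p\tau\le1,\qquad \sigma\le2.\tag{13}$$

**Proof.** Let $f_0=\xi^\top Lx$. Since $Lx\perp\mathbf 1$, we have $\mathbf e_S^\top Lx=\sqrt qf_0$ and $\mathbf e_R^\top Lx=-\sqrt pf_0$. Solving (9) for $\mathbf e_S^\top x$ and $\mathbf e_R^\top x$ therefore gives
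$$f_0+z_0y_0=\tilde w_0:=z_0\Big(\frac{\sqrt q\,\mathbf e_S^\top w}{z_S}-\frac{\sqrt p\,\mathbf e_R^\top w}{hz_R}\Big).$$
Also $(Lx)_1+z_Sy_1=w_1$ and $(Lx)_2+z_Ry_2=w_2/h$. Pairing these three equations with $y_0,y_1,y_2$ proves (12).

The identity in (13) is $z_0=|z_0|^2\,\overline{1/z_0}$. The numbers $1/z_S$ and $1/z_R$ lie in one quadrant, so
$$|z_0|^{-2}\ge q^2|z_S|^{-2}+p^2|z_R|^{-2}\ge(p^2+q^2)|z_S|^{-2}.$$
Since $p^2+q^2\ge1/2$, both inequalities in (13) follow. ∎

The third lemma treats strong damping.

**Lemma 6.** *If $\eta\ge1$, then*

$$\eta\|y\|\le\frac{\|w_R\|}{\lambda\sqrt p}+\sqrt{3r}\,\sqrt{\|w_S\|^2+\|w_R\|^2/\nu}.\tag{14}$$

**Proof.** Put $f=Lx$. By (9), $f_S=w_S-z_Sx_S$ and $x_R=(hf_R-w_R)/\nu$. Since $x^*f$ is real,
$$\eta\big(\|x_S\|^2+\|f_R\|^2/\nu\big)=\operatorname{Im}\big(x_S^*w_S-w_R^*f_R/\nu\big).$$
The Cauchy–Schwarz inequality gives $\eta\|x_S\|\le\sqrt{\|w_S\|^2+\|w_R\|^2/\nu}$.

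Next, (9) gives
$$x_R=(hK-\nu I)^{-1}w_R+h(hK-\nu I)^{-1}KHx_S,$$
and diagonalizing $K$ shows that $\|K(hK-\nu I)^{-1}\|\le1/\eta$. By (3), the first term, extended by zero on $S$, contributes at most $\|w_R\|/(\eta\lambda\sqrt p)$ to $\|y\|$. The rest of $x$ has norm at most $\sqrt{1+2r}\,\|x_S\|$, because $|h|\le\sqrt2\,\eta$ and $\|H\|\le\sqrt r$. ∎

Let $\lambda_S$ be the largest number such that $x^*Lx\ge\lambda_S|\xi^\top x|^2$ for all $x$. Since $\xi\perp\mathbf 1$, we have $\lambda_S\ge\lambda$. Put
$$\Lambda=\frac{1+\sqrt{\lambda/(p\lambda_S)}}{\sqrt{\min\{1,\lambda_S\}}}.$$

**Theorem 3.** *Every constant selection with $1\le m<n$ satisfies*

$$\rho(\mathcal G,S)\le\max\Big\{20,\ \ 4+\frac3{\sqrt p}+4\ell\sqrt r,\ \ \min\Big\{\frac1p,\,11\Lambda\Big\}\Big\}.\tag{15}$$

**Proof.** By (8) and Lemma 4, it suffices to bound $\|y\|/B$ by the right side of (15) whenever $\|w\|\le1$. For $\kappa\ge0$, let
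$$F_\kappa(z)=\operatorname{Im}z+\kappa\operatorname{Re}z,\qquad\text{so that}\qquad F_\kappa(z)\le\sqrt{1+\kappa^2}\,|z|.$$
We distinguish five cases.

(I) $\eta\ge1$ and $\nu\ge\max\{1,\lambda/4\}$.

Here $B\ge1/(2\eta\ell)$ by (11). Hence (14) gives $\|y\|\le2(p^{-1/2}+\ell\sqrt{3r})B$.

(II) $\eta\ge1$ and $\nu\le\max\{1,\lambda/4\}$.

We have $F_1(z_R)\ge0$ and $F_1(z_S)\ge-\lambda/4$, so $F_1(z_0)\ge-\lambda/2$ by (13). Applying $F_1$ to (12) gives $\lambda\|y\|\le2\sqrt2\,\|\tilde w\|$.

If $w_S=0$, then $\|\tilde w\|\le1/(\sqrt p\,|h|)$, so $\|y\|\le2\sqrt2\,p^{-1/2}B$ by (11). If $w_R=0$, then $\|\tilde w\|\le\sqrt2$, so $\lambda\|y\|\le4$. In the latter case (14) also gives $\eta\|y\|\le\sqrt{3r}$, and hence $\|y\|\le(4+\ell\sqrt{3r})B$. By linearity, the sum of these two bounds applies to every $w$.

(III) $\eta\le1$ and $\nu\ge\ell/8$.

The imaginary part of (10) gives $\|x\|\le b:=2/(\eta\min\{1,\nu\})$. Since $\nu b\ge2$, the real part gives $\lambda\|y\|^2\le\nu b^2+b\le\frac32\nu b^2$. Together with $\|y\|\le b$ and (11), this yields
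$$\|y\|\le\frac{\sqrt6\,\ell}{\min\{1,\nu\}}B\le20B.$$

(IV) $\eta\le1$, $\nu\le\ell/8$ and $p>1/3$.

By (13), $\sigma+\tau\le5$. Hence $\operatorname{Re}z_0\ge-5\nu$ and $\|\tilde w\|\le\sqrt5$. The real part of (12) gives $\frac38\lambda\|y\|\le\sqrt5$. Since $B\ge1/(\sqrt2\lambda)$, we obtain $\|y\|\le9B$.

(V) $\eta\le1$, $\nu\le\ell/8$ and $p\le1/3$.

Now $|h|^2\le2$, and (13) gives $2\sigma+\tau\le1/p$. Therefore $\|h\tilde w\|\le p^{-1/2}$. We prove both bounds in the minimum in (15).

First, put $\delta=(\lambda-\nu/p)_+$ and $\kappa=\sqrt p\,\delta/(\eta\lambda)$. Then $\kappa\eta\le\sqrt p\le1-\nu$, so
$$F_\kappa(hz_R)=-\kappa\nu,\qquad F_\kappa(hz_S)=-\kappa\nu+\eta(1-\nu-\kappa\eta)\ge-\kappa\nu.$$
By (13), $F_\kappa(hz_0)\ge-\kappa\nu/p$. Multiply (12) by $h$ and apply $F_\kappa$. Since $F_\kappa(h)=\eta+\kappa$ and $\kappa(\lambda-\nu/p)=\kappa\delta$, we get
$$(\eta\lambda+\kappa\delta)\|y\|\le\sqrt{(1+\kappa^2)/p}.$$
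As $\kappa\delta\ge\kappa^2\eta\lambda$, it follows that
$$\|y\|\le\frac1{\sqrt p\,\eta\lambda\sqrt{1+\kappa^2}}=\frac1{p\sqrt{\delta^2+\eta^2\lambda^2/p}}\le\frac{B(p)}p\le\frac Bp.$$

Second, take instead $\kappa=\frac12\sqrt{\min\{1,\lambda_S\}}$. We claim that

$$F_\kappa(z_0)\ge-\kappa\lambda_S/2.\tag{16}$$

Write $-1/z_0=X+\mathbf jY$, where
$$X=\frac p\nu+\frac{q\nu}{|z_S|^2},\qquad Y=\frac{p\eta}\nu+\frac{q\eta}{|z_S|^2}.$$
Then $F_\kappa(z_0)=|z_0|^2(Y-\kappa X)$, so (16) is clear unless $|z_0|^2X>\lambda_S/2$. Assume this inequality.

The second term of $X$ contributes only $\sigma\nu\le\lambda_S/4$ to $|z_0|^2X$, so it is smaller than the first term. Hence $X\le2p/\nu$ and $|z_S|^2\ge q\nu^2/p\ge2\nu^2$. The latter implies $|z_S|^2\le2\eta^2$. Consequently,
$$Y^2\ge\frac{4pq\eta^2}{\nu|z_S|^2}\ge\frac{2pq}\nu\ge qX.$$
Since $1/X\ge|z_0|^2X>\lambda_S/2$, we get $(Y/X)^2\ge\lambda_S/3\ge\kappa^2$. Thus $F_\kappa(z_0)\ge0$, and (16) is proved.

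Apply $F_\kappa$ to (12). Using (16), $\nu\|y\|^2\le E/8$ and $\lambda_S|y_0|^2\le E$, we find
$$\frac38\kappa E\le\sqrt2\Big(\|y\|+\frac{|y_0|}{\sqrt p}\Big)\le\sqrt{\frac{2E}\lambda}\Big(1+\sqrt{\frac\lambda{p\lambda_S}}\Big).$$
Hence $\lambda\|y\|\le\sqrt{\lambda E}\le\frac{16\sqrt2}3\Lambda$. Since $B\ge1/(\sqrt2\lambda)$, we conclude that $\|y\|\le11\Lambda B$. ∎

### 3.4. Worst-case penalty

The following lemma gives three ways in which mixing amplifies a disturbance.

**Lemma 7.** *Let $S$ be constant with $1\le m<n$.*

1) *We have $\rho(\mathcal G,S)\ge\ell\,\|\Phi D^{-1}\|$.*
2) *If all rows of $L_{SR}$ are equal and $\mu\le Mp\lambda$, then $\rho(\mathcal G,S)\ge1/(M\sqrt p)$.*
3) *If the assumptions of 2) hold and $\lambda\le1$, then for every $\eta>0$,*

$$\rho(\mathcal G,S)\ge\frac1{M\sqrt p\,(1+M\lambda/\eta^2)\sqrt{\eta^2+Mp}}.\tag{17}$$

**Proof.** For 1), note that $D$ is block triangular with diagonal blocks $I$ and $K$, so it is invertible. Take $\alpha=t^3$, $\beta=t^2$ and $\omega=t^{3/2}$, so that $\nu=1$ and $\eta=\sqrt t$. As $t\to\infty$, (8) gives
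$$\beta\gamma_S\ge\eta\,\|\Phi(L-I+\mathbf j\eta D)^{-1}\|\to\|\Phi D^{-1}\|,$$
whereas (2) gives $\limsup\beta\gamma_+\le1/\ell$.

For 2) and 3), let $\zeta$ be a unit eigenvector of $K$ for $\mu$, extended by zero on $S$. By assumption, $L\zeta$ has a constant value $-a$ on $S$. From $\mathbf 1^\top L\zeta=0$ we get $|a|\le\mu\sqrt r/m$. For $x=\zeta+(a/z_S)\mathbf 1$, equation (9) holds with
$$w_S=0,\qquad w_i=(h\mu-\nu)\zeta_i-\nu a/z_S\quad(i\in R).$$
Using (3) and $|z_S|\ge\eta$, we obtain

$$\|y\|\ge\sqrt p,\qquad \|w\|\le|h\mu-\nu|+\frac{\nu\mu}{p\eta}.\tag{18}$$

Letting $\omega\to0$ with fixed gains yields $\gamma_S\ge\sqrt p/(\alpha\mu)$. For large $\beta$, Lemma 3 gives $\gamma_+=1/(\alpha\lambda)$. This proves 2).

For 3), take $\beta=\eta\sqrt{\alpha/\mu}$ and $\omega=\sqrt{\alpha\mu}$, so that $\nu=\mu$. By (18) and (2),
$$\alpha\gamma_S\ge\frac{\sqrt p}{\mu\eta\,[1+\mu/(p\eta^2)]},\qquad \limsup_{\alpha\to0}\alpha\gamma_+\le\frac1\lambda\sqrt{1+\frac\mu{\lambda\eta^2}}.$$
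Dividing and using $\mu\le Mp\lambda$ proves (17). ∎

These lower bounds match Theorem 3.

**Theorem 4.** *Fix $1\le m<n$. The suprema below are over connected undirected graphs on $n$ vertices and constant selections with $|S|=m$.*

1) *If $n\ge64m^2$, then $\sup\rho=n/m$. If $n\ge64$, then every constant selection, of any size, satisfies*
$$\gamma_-\le\gamma_S\le n\gamma_+,$$
*and neither constant can be improved.*

2) *Over graphs with a prescribed value $\lambda_2=\lambda$,*
$$\sup\rho\asymp\frac1{\sqrt{p(p+\ell)}}+\ell\sqrt{n-m}.$$
*In particular, $\sup\rho\asymp\sqrt{n-m}$ if $\lambda\ge1$.*

3) *Over graphs with 0-1 weights,*
$$\sup\rho\asymp\sqrt{n-m}+\min\{n/m,\sqrt{mn}\}.$$
*The maximum over $m$ has order $n^{2/3}$, and trees attain this order.*

**Proof.** We first construct three families of graphs.

(I) *Complete graphs.* Give every edge the weight $\lambda/n$. Then $L=\lambda\Phi$ and $\mu=p\lambda$, so Lemma 7 applies with $M=1$. Its statement 2) gives $\rho\ge p^{-1/2}$. If $\lambda\le1$, we may also take $\eta^2=\lambda$ in (17). Thus, for every $\lambda$,

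$$\rho\ge\max\Big\{\frac1{\sqrt p},\ \frac1{2\sqrt{p(p+\ell)}}\Big\}.\tag{19}$$

With $\eta^2=\sqrt\lambda$ and $\lambda\to0$, the right side of (17) tends to $1/p$.

(II) *Two-hub graphs, for $m\ge2$.* Let $1,2\in S$. Join vertex 1 to all other vertices, and join vertex 2 to $\lfloor r/2\rfloor$ vertices of $R$. With unit weights, $\lambda\ge1$ because the graph contains a spanning star. Scaling all weights produces any prescribed $\lambda$.

Let $x$ equal 1 at vertex 2, equal $1/2$ at its neighbors in $R$, and equal 0 elsewhere. Then $Dx=\mathbf 1_{\{2\}}$. There are at least $r/2$ disjoint pairs of vertices whose values differ by at least $1/2$. Each pair contributes at least $1/8$ to $\|\Phi x\|^2$. Statement 1) of Lemma 7 gives

$$\rho\ge\ell\sqrt r/4.\tag{20}$$

For $m=1$, the complete graph already satisfies (20), by (19).

(III) *Double brooms, for $m\le n/4$.* Take a path $b_1,\dots,b_m$. Attach $m$ leaves, forming $S$, to $b_1$, and attach the other $n-2m$ vertices as leaves to $b_m$. All weights are 1, and the rows of $L_{SR}$ are equal.

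Consider the vector equal to 0 on $S$, to $i/m$ at $b_i$, and to 1 on the other leaves. Its Rayleigh quotient gives $\mu\le4/(mn)$.

Deleting the row and column of $b_m$ from $L$ leaves an identity block and a block of order $2m-1$. Since the graph is a tree, the diagonal entries of the inverse of the latter block are distances to $b_m$, each at most $m$. This inverse thus has trace at most $2m^2$, and eigenvalue interlacing gives $\lambda\ge1/(2m^2)$. Hence $\mu\le8p\lambda$.

Lemma 2 gives $\lambda\le\mu/p\le4/m^2$. In particular $\lambda\le1$ for $m\ge2$, while for $m=1$ the graph is a star with $\lambda=1$. Taking $M=8$ and $\eta^2=8\lambda$ in (17) yields

$$\rho\ge\frac1{46\sqrt{p(p+4/m^2)}}\asymp\min\{n/m,\sqrt{mn}\}.\tag{21}$$

We now prove the three statements.

For 1), if $n\ge64$, then (15) implies $\rho\le\max\{8\sqrt n,n/m\}\le n$. This maximum equals $n/m$ when $n\ge64m^2$, and family (I) approaches $n/m$. The bound $\gamma_S\ge\gamma_-$ comes from Theorem 2 and is attained by a uniform selection.

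For 2), $\lambda_S\ge\lambda$ gives $\Lambda\le2/\sqrt{p\ell}$. Put $A=[p(p+\ell)]^{-1/2}$. Then
$$\min\{1/p,11\Lambda\}\le32A,\qquad 1\le p^{-1/2}\le\sqrt2A.$$
So (15) gives the upper bound, and (19)-(20) give the lower bound. The special case $\lambda\ge1$ follows from $1/p=1+r/m\le2r$.

For 3), the lower bound follows from (20) with $\ell=1$ and from (21). When $m>n/4$, (20) alone suffices.

For the upper bound, by (15) and $1/p\le2r$ it remains to show that $\Lambda\le6\sqrt{mn}$ when $p\le1/3$. We use a standard path estimate; compare [12]. Let $y\perp\mathbf 1$ be real with $y_i>0$, and put $E=y^\top Ly$. Choose a simple path from $i$ to a vertex where $y\le0$. Summing the increments of $(y_+)^2$ along this path and applying the Cauchy–Schwarz inequality gives

$$y_i^2\le2\|y\|\sqrt E\le2E/\sqrt\lambda.\tag{22}$$

Replacing $y$ by $-y$ shows that (22) holds at every vertex. Since $\xi^\top y=\sum_{i\in S}y_i/\sqrt{mq}$ and $q\ge2/3$, we obtain $\lambda_S\ge\sqrt\lambda/(3m)$. Summing (22) over $i$ for a unit eigenvector of $\lambda$ gives $\sqrt\lambda\ge1/(2n)$, so also $\lambda_S\ge1/(6mn)$.

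If $\lambda_S\ge1$, then $\Lambda\le2/\sqrt p\le2\sqrt n$. Otherwise,
$$\Lambda=\frac1{\sqrt{\lambda_S}}+\frac{\sqrt\lambda}{\sqrt p\,\lambda_S}\le\sqrt{6mn}+3\sqrt{mn}\le6\sqrt{mn}.$$
Finally, $\min\{n/m,\sqrt{mn}\}\le n^{2/3}$. For $n\ge4$, the double broom with $m=\lfloor n^{1/3}\rfloor$ attains this order. ∎

**Remark 2.** Suppose that a network changes from one uniform protocol to the other, one agent at a time. It then passes through a selection with $m=1$. On a complete graph with equal weights, this selection has penalty at least $\sqrt n$, whatever the order of the agents.

## 4. Examples

The values in this section follow directly from the formulas above.

Consider first the complete graph with unit weights, $\alpha=1$ and $\beta=n+1$. Both uniform protocols have $\mathcal L_2$ gain $1/n$. With one absolute agent, (18) gives $\gamma_S\ge1/\sqrt n$. The reason is that a slowly varying force common to all agents must be absorbed by that one agent, which is pulled away from the rest.

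Next, take the complete graph with $n=100$, $m=1$ and weights scaled so that $\lambda=10^{-6}$. Inequality (17) with $\eta^2=10^{-4}$ and Theorem 4 give $98.5\le\rho\le100$. Here the absolute agent acts almost as an anchor, and the other agents resonate against it.

Table 1 collects the worst cases.

**Table 1.** Worst-case penalty over constant selections.

| Graph class | Supremum of $\rho$ | Example | Absolute agents |
|---|---|---|---|
| Arbitrary weights, $n\ge64$ | exactly $n$ | weakly weighted complete graph | $1$ |
| 0-1 weights | $\asymp n^{2/3}$ | double broom | $\lfloor n^{1/3}\rfloor$ |
| $\lambda_2\ge1$ | $\asymp n^{1/2}$ | complete graph | $1$ |

The last row holds even at $\lambda_2=1$, where the two uniform protocols have equal $\mathcal L_2$ gains for all $\alpha$ and $\beta$.

## 5. Conclusion

We studied agent-wise selection between the absolute and relative velocity protocols on connected undirected graphs with shared tunable gains. Every selection reaches consensus without disturbance. The uniform rule of [1] cannot be improved by a constant or scheduled selection, and feedback selection can reduce its $\mathcal L_2$ gain by at most $13.4\%$. Mixing can instead multiply the gain of the worse uniform protocol by a factor whose supremum is exactly $n$ for $n\ge64$, and has order $n^{2/3}$ for 0-1 weights. The best constant for feedback selection, which lies in $[\sqrt3/2,1)$, and the exact worst-case penalty for $n<64m^2$ remain open.
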